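# How much rank do negative probabilities save? Tensor-train ranks of Mutual Hazard Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor-train approximations of the probability vector of a Mutual Hazard Network (MHN) can have negative entries, which led Pfahler et al. to introduce the shifted Kullback-Leibler (sKL) divergence. We ask how much rank is saved by tolerating these entries. For every network with bounded degree and bounded parameters that satisfies a non-cancellation condition, we determine the logarithm of the required rank up to polylogarithmic corrections. It is the largest sum of *squared* interaction strengths across a cut of the train, whether or not negative entries are allowed. If the cores must be nonnegative, it is the largest sum of *absolute* strengths. Removing negative entries therefore has at most a quasi-polynomial cost, whereas removing signs from the cores can raise the rank for $d$ events from $e^{O(\log^2d)}$ to $e^{\Omega(\sqrt d)}$. Our nonnegative trains are explicit and reproduce the KL divergence uniformly in the data. On expander networks with interactions of constant strength, a uniformly accurate sKL divergence requires exponential rank.

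## 1 Introduction

### 1.1 Motivation

Fitting a model by minimizing the Kullback-Leibler (KL) divergence requires logarithms of model probabilities. A Mutual Hazard Network (MHN) describes the accumulation of $d$ genetic events in a tumor and has $2^d$ such probabilities [1]. They can be compressed in the tensor-train (TT) format [2], but the compressed vector may have negative entries.

Pfahler et al. [3] weigh two remedies. One is to use a format that is nonnegative by construction, which they report to be slower. The other, which they adopt, is to keep the negative entries and shift the arguments of the divergence. They test this at $d=20$ and anticipate networks with hundreds of events.

This choice raises a question about the model itself: *given the parameters of an MHN, what rank does its probability vector need, and how much of that rank do negative entries save?*

To answer it, we separate two requirements. One may ask that the entries of the approximation be nonnegative, or that its cores be nonnegative. For sparse networks, we show that the first requirement changes the logarithm of the rank only by polylogarithmic corrections. The second replaces a sum of squared interactions by a sum of absolute interactions, which is expensive when many weak interactions cross a cut. The bounds hold for each individual network in the class.

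### 1.2 Related work

Georg et al. [4] develop low-rank solvers for MHNs and study their behavior numerically. Low-rank approximability of solutions of structured linear systems is analyzed in [5], and for nearest-neighbor systems in [6]. Euclidean error bounds such as those of [5] do not control the likelihood, see Section 3.3. We are not aware of earlier upper or lower rank bounds for MHNs in an error measure that does.

Negative entries of TT densities, and algorithms that avoid them, are studied in [7–9]. Glasser et al. [10] separate several tensor formats for exact representation. De las Cuevas, Klingler and Netzer [11] show that many separations disappear under approximation, with bounds that depend on the norm and on a rescaling of the tensor.

The closest precedents for our two laws come from information theory. For two bits with small correlation $\rho$, the mutual information is of order $\rho^2$, while Wyner's common information is of order $|\rho|$ [12]. Ambainis et al. [13] exhibit a distribution on disjoint sets that is exponentially cheaper to approximate by squared amplitudes than by mixtures. We establish laws of this kind for interacting Markov chains with hidden event times, at all cuts simultaneously.

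Our proofs use several established tools: the factorized path density of continuous-time Bayesian networks [14], local purifications [15], Kalikow's decomposition by successive minima [16], the propagation of oscillations and concentration in spin systems [17, 18], and the familiar protocol that compares two numbers bit by bit.

Section 2 states the results, Section 3 applies them to three situations, and Section 4 lists what remains open. The proofs are in Appendix A.

## 2 Theory

### 2.1 The model and three ranks

A state is a vector $x\in\{0,1\}^d$, and $|x|$ is its number of ones. The chain starts at $x=0$. An absent event $i$ occurs, irreversibly, at rate

$$\rho_i(x)=\exp\Big(\theta_{ii}+\sum_{j\ne i}\theta_{ij}x_j\Big).$$

If $q_T$ is the distribution at time $T$, the probability vector of the MHN is

$$q=\int_0^\infty e^{-T}q_T\,dT .$$

We call the network *sparse* if $|\theta_{ij}|\le B$ for all $i,j$ and each event interacts, in either direction, with at most $\Delta$ others. We call it *non-cancelling* if

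$$|e^{\theta_{ij}}+e^{\theta_{ji}}-2|\ge\kappa\,(|\theta_{ij}|+|\theta_{ji}|)\qquad(i\ne j).$$

This holds with $\kappa=e^{-B}$ whenever $\theta_{ij}\theta_{ji}\ge0$ for all pairs, which includes one-way effects, mutual promotion and mutual inhibition. Only the lower bounds need this condition. Throughout, $c$ and $C$ are positive constants that depend only on $\Delta,B,\kappa$ and may change from line to line.

Fix any ordering of the events. A *cut* separates $\{1,\dots,k\}$ from $\{k+1,\dots,d\}$ and unfolds a vector into a matrix. A tensor train represents a vector as a product of matrices $G_1(x_1)\cdots G_d(x_d)$, the *cores*. Its *rank* is the largest dimension of these matrices. For real cores, the least possible rank equals the largest rank of an unfolding [2].

For an accuracy $\eta$, consider the least rank of a train $s$ with $\|s-q\|_1\le\eta$. We denote it by

- $r_{\rm real}$ if $s$ is any real vector,
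- $r_{\rm prob}$ if $s$ is a probability vector,
- $r_{\rm core}$ if $s$ is a probability vector with nonnegative cores.

Thus $r_{\rm real}\le r_{\rm prob}\le r_{\rm core}$. We compare these ranks with the widths

$$W_\nu=\max_{\text{cuts}}\ \sum_{\substack{i,j\text{ on opposite sides}\\ \theta_{ij}\neq0}}|\theta_{ij}|^\nu,\qquad \nu=0,1,2 .$$

From now on, the network is sparse and non-cancelling, $d\ge4$, $0<\eta\le1/d$, and $L=\log(d/\eta)$.

### 2.2 Negative entries

The first two ranks are governed by the same width.

**Theorem 1.** *We have*

$$cW_2-C\log d\ \le\ \log r_{\rm real}\ \le\ \log r_{\rm prob}\ \le\ CL\,(W_2+L).$$

*The lower bound remains true if the accuracy is relaxed to a sufficiently small constant.*

In particular,

$$\log r_{\rm prob}\le CL\,(\log r_{\rm real}+L).$$

So if a train with negative entries has polynomial rank and small constant error, then a probability vector of quasi-polynomial rank has inverse-polynomial error.

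Accuracy in the 1-norm controls the KL divergence for data drawn from the model. Indeed, the states with $|s(x)/q(x)-1|>\sqrt\eta$ have $q$-probability at most $\sqrt\eta$. If $p$ is the empirical distribution of $n$ samples from $q$, then $|D_{\rm KL}(p\|s)-D_{\rm KL}(p\|q)|\le2\sqrt\eta$ with probability at least $1-n\sqrt\eta$.

### 2.3 Negative cores

The third rank follows a different law.

**Theorem 2.** *We have*

$$cW_1-C\ \le\ \log r_{\rm core}\ \le\ C\min\{L(W_1+L),\ W_0+L\}.$$

*The train $s$ that gives the upper bound can be chosen so that also*

$$\Big|\log\frac{s(x)}{q(x)}\Big|\le\eta\qquad\text{whenever }|x|\le d/2. \tag{1}$$

*If $W_1$ and $W_0$ in the upper bound are replaced by $LW_1$ and $W_0\log L$, then (1) can be achieved for all $x$.*

Equation (1) gives $|D_{\rm KL}(p\|s)-D_{\rm KL}(p\|q)|\le\eta$ for every data distribution $p$ on these states, even when the model fits the data badly. The cores are explicit finite sums. They can be computed from $\theta$ with a number of arithmetic operations and exponentials that is polynomial in the rank bound.

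Without weak interactions, the three widths are comparable and the two theorems give a sharper statement.

**Corollary.** *If every nonzero off-diagonal entry satisfies $|\theta_{ij}|\ge\kappa$, then*

$$e^{cW_0}d^{-C}\le r_{\rm real}\le r_{\rm core}\le e^{CW_0}(d/\eta)^C .$$

*Hence $r_{\rm core}\le(d\,r_{\rm real}/\eta)^C$. At $\eta=1/d$, each of the three ranks is polynomial in $d$ if and only if $W_0=O(\log d)$.*

### 2.4 The sKL divergence

For a real vector $\tilde q$, the divergence of [3] is

$$D_{\rm sKL}(p\|\tilde q)=\sum_x(p(x)+\varepsilon_x)\log\frac{p(x)+\varepsilon_x}{\tilde q(x)+\varepsilon_x}.$$

We use the dynamic shift of [3] with parameter $\delta>0$. It sets $\varepsilon_x=(1+\delta)|\tilde q(x)|$ if $p(x)>0$ and $\tilde q(x)<0$, and $\varepsilon_x=0$ otherwise. Terms with $p(x)=0$ vanish, and a term with $p(x)>0=\tilde q(x)$ is infinite.

One might hope that the shift lets a train of much smaller rank give accurate divergences for all data. The next theorem rules this out.

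**Theorem 3.** *Let $\tilde q$ be a real train of rank $R$. Suppose that $|D_{\rm sKL}(p\|\tilde q)-D_{\rm KL}(p\|q)|\le E$ for all probability vectors $p$ supported on $\{|x|\le d/2\}$. Then*

$$\log R+2E\ \ge\ cW_2-C\log d-\log\max(1,\delta).$$

## 3 Application

In this section we take $\eta=1/d$.

### 3.1 Banded and tree-shaped networks

If $\theta$ has bounded bandwidth, then $W_0=O(1)$. Theorem 2 gives a strictly positive train of polynomial rank that reproduces the KL divergence for every dataset, with no shift.

If the interaction graph is a tree of bounded degree, recursive removal of a centroid gives an ordering with $W_0=O(\log d)$. Polynomial rank then suffices for all datasets in which no tumor carries more than half of the events. For independent variables these statements would be immediate. Here the hidden event times couple distant events, and the observation time couples all of them.

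### 3.2 Expanders

Take a 3-regular graph in which every bisection cuts $\Omega(d)$ edges. Almost all 3-regular graphs have this property [19]. Put $\theta_{ij}=\theta_{ji}=d^{-a}$ on its edges. Then $W_\nu=\Theta(d^{1-\nu a})$ in every ordering, and the theorems give the following values.

| Interaction strength | $\log r_{\rm real}$ and $\log r_{\rm prob}$ | $\log r_{\rm core}$ |
|---|---|---|
| $a=0$ | $\Theta(d)$ | $\Theta(d)$ |
| $0<a<1/2$ | $d^{1-2a+o(1)}$ | $d^{1-a+o(1)}$ |
| $a=1/2$ | $O(\log^2d)$ | $d^{1/2+o(1)}$ |

The last row supports the preference in [3] for unconstrained cores. It also shows that an exponential saving is available without any negative entry. In the first row, Theorem 3 shows that every train of rank $e^{o(d)}$ makes an sKL error of order $d$ for some data distribution.

### 3.3 Euclidean tolerances

These obstructions are invisible at polynomial Euclidean accuracy. Keeping only the entries $q(x)\ge\xi^2$ gives a vector of rank at most $\xi^{-2}$ and Euclidean error at most $\xi$. Moreover, $\|q\|_2\ge q(0)\ge c/d$. Even the expanders with $a=0$ therefore reach any inverse-polynomial relative Euclidean error at polynomial rank. A small Euclidean error alone does not certify the likelihood.

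## 4 Summary and Outlook

For sparse, non-cancelling MHNs, the TT rank is governed by squared interactions, with or without negative entries. With nonnegative cores it is governed by absolute interactions. When the interactions are bounded away from zero, the three ranks are polynomially equivalent.

For weak interactions, our bounds on the logarithm of the rank differ by a factor $L$ and an additive term $L^2$. We do not know whether $r_{\rm prob}\le(d\,r_{\rm real}/\eta)^C$ holds in that regime. The upper bound in Theorem 1 is an existence result, and we make no claim about what a particular solver finds. The constants are not optimized, so the bounds describe scaling and do not predict ranks at $d=20$. Networks whose degrees grow with $d$ are not covered.

## Appendix A: Proofs

### A.1 Notation

Put $\lambda_\pm=e^{\pm3(\Delta+1)B}$ and $\Lambda=1+d\lambda_+$. All rates lie in $[\lambda_-,\lambda_+]$, and this stays true if entries of $\theta$ are multiplied by numbers in $[-3,3]$. We call $j\ne i$ a *parent* of $i$ if $\theta_{ij}\neq0$. For a given cut, let $\vartheta_i$ be the sum of $|\theta_{ij}|$ over the parents on the other side. Then $\sum_i\vartheta_i\le W_1$ and $\sum_i\vartheta_i^2\le\Delta W_2$.

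Fix an order in which the $n=|x|$ events of $x$ occur. Let $\Pi$ be the product of their rates at the moments they occur. Let $\mu_l$ be one plus the total rate of the events still absent after $l$ steps. Integrating over the $n+1$ waiting times gives

$$q(x)=\sum_{\rm orders}\frac{\Pi}{\mu_0\cdots\mu_n},\qquad \lambda_-(d-l+1)\le\mu_l\le\Lambda. \tag{A1}$$

We will use the bounds

$$q(x)\ge e^{-Cd},\qquad q(x)\ge e^{-T}q_T(x)/\Lambda. \tag{A2}$$

The first follows from (A1) and $n!/d^n\ge e^{-d}$. The second follows from $q_{T+t}(x)\ge e^{-d\lambda_+t}q_T(x)$.

### A.2 Event times on a grid

Let $1/h=\lceil(d+1)\Lambda/\eta\rceil$. A *history* consists of $T\in\{0,h,2h,\dots\}$ and times $\tau_i\in\{0,h,\dots,T\}\cup\{\infty\}$. Its state has $x_i=1$ exactly when $\tau_i<\infty$. Put $t_i=\min(\tau_i,T)$. Order the present events by time, breaking ties by index, and identify sets of events with states. Define

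$$\varphi_i=\rho_i(\text{events preceding }i)^{x_i}\exp\Big(-\int_0^{t_i}\rho_i(\{j:\tau_j\le t\})\,dt\Big),\qquad w=h^{|x|+1}e^{-T}\prod_i\varphi_i .$$

For fixed $T$, the factor $\varphi_i$ depends only on the times of $i$ and its parents. Let $\mathsf P$ be the probability distribution on histories proportional to $w$.

**Lemma 1.**

1. *The total weight of the histories with state $x$ lies between $e^{-\eta}q(x)$ and $e^{\eta}q(x)$.*
2. *If $0\le\beta_i\le\lambda_-/2$, then $\sum w\,e^{\sum_i\beta_it_i}\le2\exp(2\sum_i\beta_i/\lambda_-)$.*
3. *There is a grid point $T_{\max}\le CL$ with $\mathsf P(T>T_{\max}\mid x)\le\eta$ for all $x$.*
4. *If $0\le\beta_i\le1$, then $\sum_i\beta_it_i\le C(\sum_i\beta_i+L)$ with probability at least $1-\eta/d$. This holds under $\mathsf P$, and under $\mathsf P(\cdot\mid x)$ whenever $|x|\le d/2$.*

*Proof.* For a fixed order with waiting times $g_0,\dots,g_n$, we have $w=\Pi\prod_lhe^{-\mu_lg_l}$. Every vector of positive grid waiting times is admissible, and every admissible vector is nonnegative. Moreover,

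$$\frac{e^{-\mu h}}\mu\le\sum_{g>0}he^{-\mu g}\le\sum_{g\ge0}he^{-\mu g}\le\frac{e^{\mu h}}\mu .$$

Together with (A1), this proves part 1.

Multiplying $w$ by $e^{\sum\beta_it_i}$ lowers each $\mu_l$ by the sum of $\beta_i$ over the absent events, and leaves it positive. The same comparison bounds the sum in part 2 by $e^\eta$ times the corresponding expectation for the continuous-time chain. Realize that chain by letting $i$ occur when its integrated rate reaches an independent unit exponential variable $Z_i$. Then $t_i\le Z_i/\lambda_-$, so the expectation is at most $\prod_i(1-\beta_i/\lambda_-)^{-1}$. Part 2 follows.

Multiplying $w$ by $e^{\zeta T}$ replaces $\mu_l$ by $\mu_l-\zeta$. For $\zeta=\lambda_-/2$, (A1) gives

$$\mathsf E[e^{\zeta T}\mid x]\le e^{2\eta}\prod_{j=1}^{d+1}\frac{2j}{2j-1}\le e^{2\eta}(d+2).$$

Markov's inequality proves part 3.

Under $\mathsf P$, part 4 follows from part 2 and Markov's inequality. If $|x|\le d/2$, we may take $\zeta=\lambda_-d/4$ and obtain $\mathsf E[e^{\zeta T}\mid x]\le e^{2\eta}2^{d+1}$. Hence $T\le C(1+L/d)$ with conditional probability at least $1-\eta/d$. Now use $t_i\le T$ and $\sum_i\beta_i\le d$. ∎

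We write $N=T_{\max}/h+2$. For $T\le T_{\max}$, each time variable takes at most $N$ values, and $\log N\le CL$.

### A.3 Estimates at a fixed time

Let $x^{+i}$ be $x$ with its $i$th entry set to one, and let $\nabla_if(x)=f(x^{+i})-f(x)$. The generator is $\mathcal G=\sum_i\rho_i\nabla_i$, and $P_t=e^{t\mathcal G}$. Write $\omega(f)$ for the vector with entries $\max_x|\nabla_if(x)|$, and $\mathbb E_T$ for expectation under $q_T$.

**Lemma 2.** *For $T\le1$,*

$$|\mathrm{Cov}_T(f,g)|\le C\|\omega(f)\|_1\|\omega(g)\|_\infty .$$

*If also $\|\omega(f)\|_\infty\le c$, then $\log\mathbb E_Te^{f-\mathbb E_Tf}\le C\|\omega(f)\|_2^2$.*

*Proof.* Direct calculation gives

$$\nabla_j\mathcal Gf(x)=\mathcal G\nabla_jf(x)+\sum_{i\neq j}\nabla_j\rho_i(x)\,\nabla_if(x^{+j}).$$

Since $P_t$ contracts the supremum norm, Duhamel's formula yields

$$\omega_j(P_tf)\le\omega_j(f)+\lambda_+\int_0^t\sum_{i:\ j\text{ parent of }i}\omega_i(P_{t'}f)\,dt'.$$

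By Gronwall's inequality, $\|\omega(P_tf)\|_\nu\le e^{\Delta\lambda_+t}\|\omega(f)\|_\nu$ for $\nu=1,2,\infty$. Put $f_t=P_{T-t}f$ and $g_t=P_{T-t}g$. Then

$$\frac d{dt}\mathbb E_t[f_tg_t]=\mathbb E_t\sum_i\rho_i\nabla_if_t\nabla_ig_t,\qquad
\frac d{dt}\mathbb E_te^{f_t}=\mathbb E_t\Big[e^{f_t}\sum_i\rho_i\big(e^{\nabla_if_t}-1-\nabla_if_t\big)\Big].$$

Integrating the first identity proves the covariance bound. In the second, use $e^y-1-y\le y^2$ for $|y|\le1$ and apply Gronwall's inequality again. ∎

Fix a cut with sides $A$ and $A'$. List the interacting pairs across it as $(i_e,j_e)\in A\times A'$, $e=1,\dots,m$. For $(i,j)=(i_e,j_e)$, put

$$\Gamma_e(T)=\mathrm{Cov}_T(x_i,x_j),\qquad \gamma_e=\tfrac12e^{\theta_{ii}+\theta_{jj}}(e^{\theta_{ij}}+e^{\theta_{ji}}-2).$$

Non-cancellation gives $\|\vartheta\|_\nu\le C\|\gamma\|_\nu$ for $\nu=1,2$. At a cut attaining $W_\nu$, it also gives $\|\gamma\|_\nu^\nu\ge cW_\nu$.

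**Lemma 3.** *There is a constant $0<T_0\le1/(8\lambda_+)$ such that, for $T\in[T_0,2T_0]$,*

$$\sum_e\gamma_e\Gamma_e(T)\ge c\|\gamma\|_2^2,\qquad\sum_e\mathrm{sign}(\gamma_e)\Gamma_e(T)\ge c\|\gamma\|_1 .$$

*Proof.* The series $\mathbb E_Tf=\sum_nT^n\mathcal G^nf(0)/n!$ gives $\Gamma_e(T)=\gamma_eT^2+O(T^3)$. We need a remainder bound proportional to the interactions across the cut. Let $\mathcal G_0$ be the generator with those interactions removed. Under $\mathcal G_0$, every $\Gamma_e$ vanishes identically.

Let $f$ be $x_{i_e}$, $x_{j_e}$ or their product. Expand $\mathcal G^nf$ into terms $\rho_{l_n}\nabla_{l_n}\cdots\rho_{l_1}\nabla_{l_1}f$. A term vanishes unless each $l_a$ is $i_e$, $j_e$ or a parent of an earlier index. This leaves at most $(\Delta+2)^nn!$ terms, each bounded by $(2\lambda_+)^n$.

Removing the interactions changes $\rho_l$ by at most $\lambda_+\vartheta_l$. Replacing the rates one at a time therefore gives

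$$\|\mathcal G^nf\|_\infty\le C^nn!,\qquad\|(\mathcal G^n-\mathcal G_0^n)f\|_\infty\le C^nn!\,b_{e,n}, \tag{A3}$$

where $b_{e,n}$ is the sum of $\vartheta_l$ over events within graph distance $n$ of $\{i_e,j_e\}$. Multiplying the series shows that the $n$th Taylor coefficient of $\Gamma_e$ is at most $C^nb_{e,n}$ in modulus.

The linear map $\vartheta\mapsto(b_{e,n})_e$ has row and column sums at most $C^n$. Hence, for $T\le c$ and $\nu=1,2$,

$$\|\Gamma(T)-T^2\gamma\|_\nu\le\sum_{n\ge3}(CT)^n\|\vartheta\|_\nu\le CT^3\|\gamma\|_\nu .$$

Both claims follow for small $T_0$. ∎

### A.4 Proof of Theorem 1

**Lower bound.** Fix a cut attaining $W_2$. We prove a statement that will also give Theorem 3.

**Lemma 4.** *Let $v$ be a real vector whose unfolding at this cut has rank at most $R$. If $q_T\{|v|\ge q\}\ge1/2$ for some $T\in[T_0,2T_0]$, then $R\|v\|_1\ge e^{cW_2}/(Cd)$.*

*Proof.* Let $\bar q=q_T^A\otimes q_T^{A'}$ be the product of the marginals, and let $f=\sum_e\gamma_ex_{i_e}x_{j_e}$. By Lemma 3, the means of $f$ under $q_T$ and $\bar q$ differ by at least $c\|\gamma\|_2^2$.

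We have $\|\omega(f)\|_2\le C\|\gamma\|_2$ and $\|\omega(f)\|_\infty\le C$. Lemma 2 also applies to $\bar q$, which is a marginal of two independent copies of the network. Apply it to small constant multiples of $\pm f$. The set $S$ on which $f$ exceeds the midpoint of the two means then satisfies

$$q_T(S^c)\le e^{-cW_2},\qquad\bar q(S)\le e^{-cW_2}.$$

By Auerbach's lemma, the column space of the unfolding of $v$ has a basis $u_1,u_2,\dots$ of unit vectors in the 1-norm whose coordinate functionals have norm one. Therefore

$$|v(y,y')|\le\sum_a|u_a(y)|\;\|v(\cdot,y')\|_1\le R\|v\|_1\,\sigma(y)\sigma'(y')$$

for some probability vectors $\sigma,\sigma'$. The sets $\{\sigma>16q_T^A\}$ and $\{\sigma'>16q_T^{A'}\}$ each have $q_T$-probability at most $1/16$. Outside them, (A2) shows that $|v|\ge q$ implies $q_T\le CdR\|v\|_1\bar q$. Summing over $S$ gives

$$\tfrac12\le\tfrac18+(1+CdR\|v\|_1)\,e^{-cW_2}.$$

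The hypothesis and (A2) also give $\|v\|_1\ge c/d$, so the term $1$ can be absorbed. ∎

Now suppose $\|s-q\|_1\le T_0/8$. Then $q\{2|s|<q\}\le T_0/4$. Since $\int_{T_0}^{2T_0}e^{-T}dT\ge T_0/2$, the vector $v=2s$ satisfies the hypothesis of Lemma 4. As $\|v\|_1\le4$, the lower bound follows. If $\eta>T_0/8$, then $d$ is bounded and the claim is trivial for large $C$.

**Upper bound.** We approximate $\psi=\sqrt w$, restricted to $T\le T_{\max}$, as a tensor in the variables $(T,\tau_1,\dots,\tau_d)$. It is zero at inadmissible tuples.

Fix a cut. Call $i$ *weak* if $\vartheta_i\le\vartheta_*$, a small constant chosen below. At most $CW_2$ events are not weak. Let $w_\alpha$ be the weight obtained by multiplying by $\alpha$ every entry $\theta_{ij}$ that crosses the cut and has $i$ weak. Put $\ell=\log(w_1/w_0)$, so that $\psi=\sqrt{w_0}\,e^{\ell/2}$. We approximate $\psi$ by

$$\psi_K=\sqrt{w_0}\sum_{n<K}\frac{(\ell/2)^n}{n!}.$$

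For fixed $T$, a function of one event time and its parents' times has rank at most $M=N^{\Delta+1}$ across the cut. Thus $\ell$ has rank at most $dM$, and $\sqrt{w_0}$ has rank at most $M^{CW_2}$. Rank is submultiplicative under entrywise products. Allowing for the $N$ values of $T$, the rank of $\psi_K$ across the cut is at most $e^{CL(W_2+K)}$.

Taylor's theorem gives

$$\Big|e^y-\sum_{n<K}\frac{y^n}{n!}\Big|\le \frac{|y|^Ke^{|y|}}{K!}\le2^{-K}e^{3|y|}.$$

Consequently,

$$\|\psi-\psi_K\|_2^2\le4^{-K}\sum w_0\,(e^{3\ell}+e^{-3\ell}).$$

The logarithms of the rate prefactors in $w_\alpha$ are affine in $\alpha$. Writing $\rho_i^{(\alpha)}$ for the corresponding rates, we obtain for $\alpha=\pm3$

$$w_0e^{\alpha\ell}=w_\alpha\exp\Big(\sum_{i\text{ weak}}\int_0^{t_i}\big[\rho_i^{(\alpha)}-\rho_i^{(0)}-\alpha(\rho_i^{(1)}-\rho_i^{(0)})\big]dt\Big)\le w_\alpha\exp\Big(C_1\sum_{i\text{ weak}}\vartheta_i^2t_i\Big).$$

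The inequality holds because $\rho_i^{(\alpha)}=\rho_i^{(0)}e^{\alpha y}$ with $|y|\le\vartheta_i\le\Delta B$. The constant $C_1$ does not depend on $\vartheta_*$, so we can require $C_1\vartheta_*^2\le\lambda_-/2$. Lemma 1(2), applied to $w_{\pm3}$, then gives

$$\|\psi-\psi_K\|_2^2\le4^{1-K}e^{CW_2}.$$

This is at most $\eta^2/d$ for some $K\le C(W_2+L)$.

We now use the TT-SVD theorem [2, Theorem 2.2]: if each unfolding is within Euclidean distance $\xi_k$ of a matrix of rank at most $R$, then some train of rank at most $R$ has squared error at most $\sum_k\xi_k^2$. The additional cut after the variable $T$ has rank at most $N$. We obtain a train $\tilde\psi$ of rank $R\le e^{CL(W_2+L)}$ with $\|\tilde\psi-\psi\|_2\le\eta$.

Let $s(x)$ be the sum of $\tilde\psi^2$ over all tuples with state $x$. Then $s\ge0$ and $s$ has rank at most $R^2$. By Cauchy–Schwarz, $\|\tilde\psi^2-\psi^2\|_1\le C\eta$. Parts 1 and 3 of Lemma 1 now give $\|s-q\|_1\le C\eta$. Running the construction with a small constant multiple of $\eta$ and normalizing completes the proof. ∎

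### A.5 Proof of Theorem 2

**Trains from labels.** Suppose a vector is a sum, over a collection of labels, of products $\prod_if_i$ with $f_i\ge0$. Each label is attached to a set of events, and $f_i$ depends only on $x_i$ and the labels attached to $i$. A label *crosses* a cut if it is attached to events on both sides.

At each cut, restrict the tuple of crossing labels to a list of at most $R$ values. The restricted sum is a train of rank at most $R$ with nonnegative cores. Its matrix indices are the allowed tuples, and the $i$th core checks that its two tuples agree on their common labels and multiplies by $f_i$. Labels attached only to $i$ are summed within that core.

We construct such a train for each $T\le T_{\max}$ and add the results, which multiplies the rank by at most $N$. The entry at $x$ is then the total weight of the histories with state $x$, times the conditional probability that $T\le T_{\max}$ and all restrictions hold.

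By Lemma 1, it suffices to show that each restriction fails with probability $O(\eta/d)$. Under $\mathsf P$ this gives the bound in the 1-norm, and under $\mathsf P(\cdot\mid x)$ it gives (1). As before, we finally rescale $\eta$ and normalize.

**Upper bound in terms of $W_1$.** Order the parents $j_1,j_2,\dots$ of $i$ by decreasing $|\theta_{ij}|$. Let $\varphi_{i,l}$ be the minimum of $\varphi_i$ over the times of all parents after the $l$th, and put $\varphi_{i,-1}=0$. Then

$$\varphi_i=\sum_{l\ge0}(\varphi_{i,l}-\varphi_{i,l-1}),$$

where the $l$th term is nonnegative and depends only on $\tau_i,\tau_{j_1},\dots,\tau_{j_l}$. When this term is selected, call the influences of $j_1,\dots,j_l$ on $i$ *active*. Attach to each influence $j\to i$ the label $\tau_j$ if it is active and a blank otherwise. Event $i$ sums over its own time and checks that its nonblank outgoing labels equal that time. This is a sum of the required form.

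Given a history, the terms are selected independently for different $i$. Changing the times of $j_l,j_{l+1},\dots$ changes $\log\varphi_i$ by at most $\Delta|\theta_{ij_l}|(1+\lambda_+t_i)$. So $j_l\to i$ is active with probability

$$1-\varphi_{i,l-1}/\varphi_i\le C|\theta_{ij_l}|(1+t_i).$$

The number $Z$ of active influences across a cut therefore satisfies

$$\mathsf E[e^Z\mid\text{history}]\le\exp\Big(C\sum_i\vartheta_i(1+t_i)\Big). \tag{A4}$$

By Lemma 1(4) and Markov's inequality, there is $K\le C(W_1+L)$ such that $Z>K$ has probability at most $2\eta/d$. This holds both unconditionally and given $x$ with $|x|\le d/2$. There are at most $(1+\Delta dN)^K\le e^{CLK}$ tuples with $Z\le K$, which proves the first upper bound.

**Upper bound in terms of $W_0$.** Call an event together with its parents a *family*. Attach to each family a label that records which members are present and in what order. Given this label and $T$, the exponent in $\varphi_i$ is affine in the times, so $\varphi_i$ is a product of positive functions of single times. It remains to enforce the recorded orders.

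Bisect $[0,T]$ repeatedly in the coordinate $t/(1+t)$, stopping at cells with at most one grid point. To each pair $\{j,k\}$ in a common family, attach a blank unless both are present. If both are present, attach the smallest cell that contains their two times, and a bit saying which comes first.

Each event can check that its state, its pair labels and its family labels agree. It can also check that its time lies in the appropriate half of the cell. In a terminal cell it checks instead that its time is the grid point and that the bit follows the index order. Each history has exactly one consistent labeling, so we again have a sum of the required form.

At most $CW_0$ labels cross a cut. Cells are described by binary strings, so at most $e^{C(W_0+K)}$ tuples have total cell depth at most $K$. We show that $K=C(W_0+L)$ suffices.

Put $u=\min(1,T+h)$. A cell of depth $a$ that contains distinct points $t,t'$ satisfies $2^a\le u(1+t)(1+t')/|t-t'|$. For equal times, apply this to the parent of the terminal cell, which contains an adjacent grid point. The case $T=0$ is trivial. In all cases the depth for the pair $\{j,k\}$ obeys

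$$2^a\le4(1+t_j)(1+t_k)\,Y_{jk},\qquad Y_{jk}=\frac u{|t_j-t_k|+h}. \tag{A5}$$

Condition on $T$, on $x$, and on all times except that of a present event $j$. Moving $t_j$ by at most one changes at most $\Delta+1$ factors $\varphi_i$, each by a bounded ratio. At least $u/h$ grid points lie within distance one of any given grid point. Hence every value of $t_j$ has conditional probability at most $Ch/u$. The conditional mean of $Y_{jk}^{1/2}$ is therefore at most

$$1+\frac{Ch}u\sum_{l=1}^{u/h}\Big(\frac u{lh}\Big)^{1/2}\le C .$$

The crossing pairs of present events form a graph of bounded degree, so they split into a bounded number $D$ of matchings. Within a matching, the preceding bound removes one factor at a time from the expectation of $\prod Y_{jk}^{1/2}$. Hölder's inequality over the matchings gives

$$\mathsf E\Big[\prod Y_{jk}^{1/(2D)}\,\Big|\,T,x\Big]\le e^{CW_0}.$$

Thus $\sum\log Y_{jk}\le C(W_0+L)$, except with probability $\eta/d$. The other factors in (A5) are controlled by $\log(1+t)\le t$ and Lemma 1(4), with $\beta_j=1$ on the endpoints of crossing pairs and $\beta_j=0$ elsewhere. This proves the second upper bound.

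For arbitrary $x$, replace both uses of Lemma 1(4) by $t_i\le T_{\max}\le CL$. In (A4) this replaces $W_1$ by $LW_1$, and in (A5) it replaces $W_0$ by $W_0\log L$.

**Lower bound.** Fix a cut attaining $W_1$, where we may assume $m\ge1$. We construct a statistic whose mean is of order $W_1$ under $q$, but only of order $\log R$ under any nearby mixture of $R$ product distributions. Because $T$ is hidden, each side centers its variables using its own estimate of $T$.

Let $a_e(T)=\mathbb E_Tx_{i_e}$, $\bar a=m^{-1}\sum_ea_e$ and $\bar x=m^{-1}\sum_ex_{i_e}$. On $[0,1]$ we have $\bar a'\ge\lambda_-e^{-\lambda_+}$, and (A3) bounds the first two derivatives of each $a_e$. Hence $\bar a^{-1}$ has bounded first and second derivatives on $[0,\bar a(1)]$.

Fix a smooth nonzero function $\chi$ with values in $[0,1]$ and support in $(T_0,2T_0)$. Define

$$U_e=\chi(\hat T)\,\big(x_{i_e}-a_e(\hat T)\big),\qquad\hat T=\bar a^{-1}(\bar x),$$

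with $U_e=0$ if $\bar x>\bar a(2T_0)$. Define $V_e$ in the same way from the variables $x_{j_e}$ and their average $\bar y$. Then $U$ depends only on $A$, $V$ depends only on $A'$, and $|U_e|,|V_e|\le1$. Our statistic is

$$F=\sum_e\mathrm{sign}(\gamma_e)\,U_eV_e .$$

For $T\le1$, expand $U_e$ and $U_eV_e$ in $(\bar x,\bar y)$ about the means, keeping $x_{i_e}$ and $x_{j_e}$ as separate arguments. The first-order terms contribute covariances of $\bar x$ or $\bar y$ with bounded functions of two events. The remainders contribute at most $C(\mathrm{Var}_T\,\bar x+\mathrm{Var}_T\,\bar y)$. Since $\|\omega(\bar x)\|_1=1$ and $\|\omega(\bar x)\|_\infty\le\Delta/m$, and likewise for $\bar y$, Lemma 2 gives

$$\mathbb E_TU_e=O(1/m),\qquad\mathbb E_T[U_eV_e]=\chi(T)^2\Gamma_e(T)+O(1/m). \tag{A6}$$

For $T>1$, irreversibility, the gap $\bar a(1)-\bar a(2T_0)\ge c$ and Lemma 2 give

$$q_T\{U\ne0\}\le q_1\{\bar x\le\bar a(2T_0)\}\le e^{-cm}. \tag{A7}$$

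Integrating over $T$ and applying Lemma 3, we find

$$\mathbb E_qF\ge cW_1-C. \tag{A8}$$

Next let $z\in[-1,1]^m$ and $f=\langle z,U\rangle$. This function depends on at most $m$ events, and

$$\omega_j(f)\le\sum_{e:\,i_e=j}|z_e|+C\|z\|_1/m.$$

Hence $\|\omega(f)\|_2\le C\|z\|_2$ and $\|\omega(f)\|_\infty\le C$. For $0<\xi\le c$, Lemma 2 and (A6) bound $\mathbb E_Te^{\xi f}$ when $T\le1$. For $T>1$, (A7) bounds it by $1+e^{\xi m-cm}\le2$. Therefore

$$\log\mathbb E_qe^{\xi\langle z,U\rangle}\le C+C\xi^2\|z\|_2^2 .$$

For any distribution $\sigma$ on the states of $A$, apply the entropy inequality $\mathbb E_\sigma g\le D_{\rm KL}(\sigma\|q^A)+\log\mathbb E_{q^A}e^g$ to $g=\xi\langle z,U\rangle$ with $z=\mathbb E_\sigma U$. For a small constant $\xi$, this gives

$$\|\mathbb E_\sigma U\|_2^2\le C\big(1+D_{\rm KL}(\sigma\|q^A)\big). \tag{A9}$$

The same holds for $V$ on $A'$.

Now let $s$ be a probability vector with nonnegative cores, rank $R$ and $\|s-q\|_1\le1/d$. At our cut it is a mixture $s=\sum_{a\le R}\pi_a\,\sigma_a\otimes\sigma_a'$. Since $\pi_a\sigma_a\le s^A$,

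$$\sum_a\pi_aD_{\rm KL}(\sigma_a\|q^A)\le\log R+D_{\rm KL}(s^A\|q^A)\le\log R+D_{\rm KL}(s\|q).$$

The set $\{s>2q\}$ has $s$-probability at most $2/d$, so (A2) gives $D_{\rm KL}(s\|q)\le C$. By (A9),

$$\mathbb E_sF\le\tfrac12\sum_a\pi_a\big(\|\mathbb E_{\sigma_a}U\|_2^2+\|\mathbb E_{\sigma'_a}V\|_2^2\big)\le C(1+\log R).$$

Finally, $|\mathbb E_sF-\mathbb E_qF|\le m/d\le\Delta$. Comparison with (A8) completes the proof. ∎

### A.6 Proof of Theorem 3

Fix a cut attaining $W_2$. Let $H$ be the set of states with at most $d/4$ events on each side. Multiplication by the indicator of $H$ does not increase the rank of the unfolding. Since $\mathbb E_{T_0}|x|\le d\lambda_+T_0\le d/8$, we have $q_{T_0}(H)\ge1/2$.

First let $p$ be a point mass at $x\in H$. The hypothesis excludes $\tilde q(x)=0$. If $\tilde q(x)>0$, it gives $e^{-E}\le\tilde q(x)/q(x)\le e^E$. If $\tilde q(x)<0$, then either $\delta|\tilde q(x)|\ge1$ or $D_{\rm sKL}(p\|\tilde q)\ge-\log(\delta|\tilde q(x)|)$. In both cases $\delta|\tilde q(x)|\ge e^{-E}q(x)$. Thus

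$$v=\max(1,\delta)\,e^E\,\tilde q\,\mathbf 1_H$$

satisfies $|v|\ge q$ on $H$.

To bound $\|v\|_1$, mix a point mass at $x_0\in H$ with a vanishing fraction of the uniform distribution on $H$. The KL divergence tends to its value at the point mass. The sKL divergence tends to its value at the point mass plus

$$(1+\delta)\log(1+1/\delta)\sum_{x\in H\setminus\{x_0\},\ \tilde q(x)<0}|\tilde q(x)| .$$

The prefactor is at least one, so the sum is at most $2E$. Using two different states $x_0$, we find that the negative entries in $H$ have total modulus at most $4E$. The positive entries in $H$ sum to at most $e^E$. Hence $\|v\|_1\le5\max(1,\delta)e^{2E}$, and Lemma 4 gives the claim. ∎
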